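# Limits of Warm Start for Linear Classifiers: Tight Bounds on Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To select the regularization parameter of a linear classifier, one usually trains models at $K$ successively doubled parameter values and starts each run from the previous solution. We ask how much this strategy can save in the worst case, when the cost is the number of products with the data matrix. With $n$ features, a cold start needs at most $n$ products per value. For logistic regression and L2-loss SVM with $K\le n/100$, we construct one random data set on which all but the first $O(\log n)$ values need more than $n-3K$ products each to reach a relative gradient tolerance of order $1/K$. This holds even if the exact primal and dual solutions at all other values are supplied. We then let the procedure pass arbitrary information between values, up to the size of $s$ rounded models. For these two losses and L1 loss, a small constant relative error in the models, and $K$ between a large multiple of $\log^2 n$ and $n$, the optimal total cost is $\Theta(n+nK/(1+s))$.

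**Keywords:** warm start; regularization parameter; linear classification; lower bound

## 1. INTRODUCTION

Logistic regression (LR) and linear SVM depend on a regularization parameter $C$, which is commonly chosen by training and validating a model at each value of a geometric sequence. Chu et al. [4] accelerate this search by warm start. When $C$ is doubled, they initialize a primal solver with the previous primal solution, or a dual solver with twice the previous dual solution. They justify these choices by the behavior of solutions for large $C$ and report large savings. Only one vector per training set is kept between values.

There are two natural ways to seek further savings.

- We may use the solutions better, for example by extrapolating from all of them or by combining primal and dual information.
- We may store something else, such as search directions or a preconditioner.

In this paper we determine the worst-case value of both. We count products with the data matrix and its transpose, which dominate the running time of the Newton method recommended in [4].

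Several lines of work are related. Reusing dual solutions was studied by DeCoste and Wagstaff [6]. The works [8, 10] bound the number of pieces or grid points needed to follow a regularization path, but not the cost of moving between points. Pan et al. [11] relate the number of stored solutions to the accuracy of projected gradient descent from a retrieved initial point. Marsden et al. [9] prove a memory-query trade-off for minimizing one general convex function with a subgradient oracle.

The closest results concern a single linear system. Braverman et al. [3] show that $n$ products are necessary up to logarithmic factors. Dereziński et al. [7] obtain the optimal dependence on the condition number, and a bound of $n$ when the transpose is unavailable; see also [13]. These results do not cover a solver that already holds solutions for the same data. They also do not exceed $n$, so the cost of the whole search could be anywhere from about $n$ to $nK$. Because $K$ is only the logarithm of the range of $C$, closing this gap requires bounds that lose no such logarithm.

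We make two contributions, under the restrictions stated in Theorems 1 and 2. First, for LR and L2 loss with $\log n\ll K\ll n$, exact solutions at the other parameter values give a worst-case speedup of only $1+o(1)$. Second, for all three losses and $K$ at least of order $\log^2 n$, storage for $s\le K$ rounded models gives a worst-case speedup of $\Theta(1+s)$. To our knowledge, neither bound was known.

The rest of this section defines the problem. Sections 2 and 3 present the two results, and Section 4 concludes. Proofs of the lower bounds are in the supplementary materials after the references.

### 1.1 Formulations and Cost Model

Given instances $(y_i,x_i)\in\{-1,1\}\times\mathbb R^n$, $i=1,\dots,l$, put $z_i=y_ix_i$. Let $w_C$ minimize
$$f(w;C)=\tfrac12\|w\|^2+CL(w),\qquad L(w)=\sum_{i=1}^l\xi(z_i^Tw).\tag{1}$$
Here $\xi(t)$ is $\ln(1+e^{-t})$ for LR, $\max(0,1-t)$ for L1 loss, and $\max(0,1-t)^2$ for L2 loss. For LR and L2 loss, the dual solution is $(\alpha_C)_i=-C\xi'(z_i^Tw_C)$. We describe data sets by their vectors $z_i$, so the labels can be arbitrary.

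Throughout, $n$ is sufficiently large, $l=3n$, $\|x_i\|\le1$, and $\log$ has base two. The parameter values are
$$C_k=2^{k-1}C_1,\quad k=1,\dots,K,\qquad \frac1{4l}\le C_1\le\frac1l.\tag{2}$$
This range contains the starting values of [4] for the norm bound one. We consider two accuracy conditions:
$$\|\nabla f(w;C)\|\le\epsilon\|\nabla f(0;C)\|,\tag{3}$$
$$\|w-w_C\|\le\epsilon\|w_C\|.\tag{4}$$
The solver stopping condition in [4, Eq. (28)] implies (3).

Let $X$ have rows $x_i^T$. An algorithm knows the loss, the labels and the sequence (2). It learns about $X$ through adaptively chosen *right products* $Xv$ and *left products* $X^Tu$. It may be randomized, its arithmetic is exact, and all other computation is free. A function, gradient or Hessian-vector evaluation takes $O(1)$ products.

Because $n$ products reveal $X$, a cold start at every value costs at most $nK$ in total. With unlimited storage, $n$ products suffice for the whole sequence.

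## 2. WARM START FROM OPTIMAL SOLUTIONS

This section considers any solver whose knowledge from other runs consists of their optimal solutions.

### 2.1 A Lower Bound

**Theorem 1** *There is an absolute constant $\epsilon_1>0$ with the following property. Consider LR or L2 loss. Let $k_0=\lceil40\log n\rceil$ and $k_0<K\le n/100$. There is a random data set such that the following holds for every $k$ with $k_0<k\le K$.*

*Suppose an algorithm receives the exact $w_{C_j}$ and $\alpha_{C_j}$ for all $j\ne k$ and makes at most $n-3K$ products. Then the probability that its output satisfies, at $C_k$, either (3) with $\epsilon\le\epsilon_1/K$ or (4) with $\epsilon\le n^{-31}$ is $O(n^{-2})$.*

The data distribution does not depend on $k$, so we can take a union bound. Except with probability $O(1/n)$, a search whose runs start from this information either returns an inaccurate model or uses more than
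$$(K-k_0)(n-3K)$$
products. If $\log n\ll K\ll n$, this is $(1-o(1))nK$, the cost of cold starts.

Some initial values must be excluded. For $k\le\log n$ the condition number of (1) is $O(n)$, so an accelerated gradient method needs only $O(\sqrt n\log(n/\epsilon))$ products.

### 2.2 The Data Set

Let $d=n-K$ and write $w=(u,v)\in\mathbb R^K\times\mathbb R^d$. Define
$$\mu=2\xi''(0)\in\{\tfrac12,4\},\quad P_i=C_i+1024C_1,\quad N_i=\Big\lceil\frac1{\mu P_i}\Big\rceil,\quad \gamma_i=(\mu N_iP_i)^{-1/2}.$$
There are three groups of instances.

1. For each $i\le K$, there are $N_i$ copies of the pair $\pm(\gamma_ie_i,0)$.
2. There is one instance $(\beta\mathbf 1,0)$. The number $\beta>0$ is deterministic and sufficiently small.
3. The rows of $\pm[F\ \ G]$ are instances, where $G\in\mathbb R^{d\times d}$ has independent $N(0,1/(16n))$ entries and $F$ is defined below.

The first group has at most $2K+48n\cdot12/1024$ instances. The total is therefore below $3n$, and we pad with zero vectors.

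Put $\nu_j=\beta|\xi'(0)|C_j$. Let $\nu_j\bar u_j$ be the solution at $C_j$ for the first two groups alone. We will show that $\bar U=[\bar u_1\cdots\bar u_K]$ is invertible. Let $g_j=0$ for $j\le k_0$, and let the other $g_j$ be independent $N(0,I_d)$ vectors. Define $F$ by
$$F\bar u_j=\tau GG^Tg_j\quad(j=1,\dots,K),\qquad\tau=n^{-10}.\tag{5}$$
Finally, with $g=[g_1\cdots g_K]$, condition on
$$\Omega=\{\|G\|\le3/4,\ \ \sigma_{\min}(G)\ge n^{-4},\ \ \|g\|_F\le n\}.\tag{6}$$

The first two groups move $u$ in a new direction at each value. The third forces $Fu+Gv\approx0$, so each value requires a new linear system with $G$ to be solved. The factor $GG^T$ in (5) makes the dual variables of this group almost independent of $G$. Exact solutions at other values then reveal no more than a few products with random vectors would.

The termination test of [4, Eq. (24)] does not shorten this search. For exact solutions, the ratio it examines stays at least $1/(5\sqrt K)$, which exceeds $\epsilon_1/K$; see Section I.2.

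## 3. WARM START FROM ARBITRARY STORED INFORMATION

Theorem 1 restricts what is passed between runs, and the hard part of its solutions is small in norm. We now allow arbitrary stored information and constant relative error.

**Definition 1** *An $S$-bit procedure has stages $k=1,\dots,K$. Stage $k$ receives $S$ bits from the preceding stage, makes products, outputs a model for $C_k$, and passes on $S$ bits. The first stage receives zeros, and earlier outputs cannot be read back. Memory within a stage is unlimited, and all stages may share randomness that is independent of the data.*

Let $T(S,\epsilon)$ be the least worst-case total number of products of an $S$-bit procedure that, on every data set, satisfies (4) at all $K$ values with probability at least $1/2$.

**Theorem 2** *There are absolute constants $c_1,\epsilon_2>0$ such that the following holds for each of the three losses. If $c_1\log^2n\le K\le n$ and $2^{-K/20}\le\epsilon\le\epsilon_2$, then for every $S\ge0$,*
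$$T(S,\epsilon)=\Theta\Big(n+\frac{nK}{1+s}\Big),\qquad\text{where } s=\frac{S}{n\log(1/\epsilon)}.$$
*The implied constants are absolute.*

For example, a procedure that keeps a fixed number of vectors in a fixed floating-point format needs $\Omega(nK)$ products, whatever those vectors contain.

### 3.1 The Upper Bound

We first check that a model can be stored in $2n\log(1/\epsilon)$ bits. We have
$$\tfrac13C_1\|\nabla L(0)\|\le\|w_{C_k}\|\le C_k\|\nabla L(0)\|.\tag{7}$$
The right inequality follows from strong convexity. Since $\|w_C\|$ is nondecreasing in $C$, it suffices to check the left one at $C_1$. For the differentiable losses, $\nabla f(\cdot\,;C_1)$ is 3-Lipschitz. For L1 loss, $w_{C_1}=-C_1\nabla L(0)$.

One product gives $\nabla L(0)$. By (7), $O(\log K)$ bits then specify $\|w_{C_k}\|$ within a factor of two. The rescaled model is specified by a point of an $\epsilon/2$-net of the unit ball, which has at most $(5/\epsilon)^n$ points.

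> **Algorithm 1** Stage $k$ of a procedure attaining the bound.
> 1. If the model for $C_k$ is stored, compute $\nabla L(0)$, decode the model and output it.
> 2. Otherwise, read $X$ by $n$ products, output $w_{C_k}$, and store the next $\lfloor s/2\rfloor$ models in rounded form.

The total cost is at most $n\lceil K/(1+\lfloor s/2\rfloor)\rceil+K$, as required.

### 3.2 The Lower Bound

All $K$ problems are determined by the same data, so the stored bits may already encode future solutions. Following Borodin and Cook [2], we cut the search into blocks and guess the stored bits at the start of one block. As in [9], the hard task is to find many vectors near a hidden null space. Guessing loses a factor $2^{-S}$, so we need a matrix for which even a tiny success probability is unattainable.

**Theorem 3** *Let $Q=\lfloor n/1000\rfloor$, $1\le r\le Q$ and $0<\delta\le10^{-12}$. There is a random $M\in\mathbb R^{n\times n}$ with the following properties, of which the first two always hold.*

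1. *$\|M\|\le1$, and every nonzero singular value is at least $\sigma=\delta^42^{-c\log^2n}$, where $c$ is absolute.*
2. *For $p\le n/2$ and $u\in\mathbb R^p$, there is $v\in\mathbb R^{n-p}$ with $(u,v)\in\ker M$ and $\|v\|\le6\|u\|$.*
3. *Let $\Pi$ project onto $(\ker M)^\perp$. If an algorithm makes at most $Q$ products with $M$ and outputs $Z\in\mathbb R^{n\times r}$ with orthonormal columns, then*
$$\Pr\big[\|\Pi Z\|_F\le\tfrac12\delta\sqrt r\big]\le\delta^{rn/5000}.$$

The matrix is a sum of $O(\log n)$ random low-rank layers of rapidly decreasing size. Each layer hides those below it, except in directions that it nearly annihilates. Such directions are expensive to find, so only a quarter of the products effectively pass through each layer. A recursion over hidden subspaces appears in a different oracle model in [1].

## 4. CONCLUSIONS

In the ranges of Theorems 1 and 2, a better use of previous solutions cannot improve the worst-case number of products beyond lower-order terms, and other stored information helps only in proportion to its size. The results have the following limitations.

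- They are asymptotic worst-case statements, and $\epsilon_1,\epsilon_2$ are far below practical tolerances. They do not conflict with the savings measured in [4].
- They concern computing the models through matrix-vector products. They do not bound the running time of coordinate methods, or the cost of choosing $C$ without computing the models.
- Theorem 1 applies once $K$ is of order $\log n$, whereas Theorem 2 needs order $\log^2n$. We do not know the trade-off between these two ranges.

---

# Supplementary Materials

## I. PROOFS

We use two standard facts.

**(F1)** If a Gaussian vector is observed through adaptively chosen linear functionals, its conditional law is the same as if those functionals had been fixed in advance. In particular, let $G$ have i.i.d. centered Gaussian entries, and let the right and left query vectors span $V$ and $U$. Given the answers, $G-P_{U^\perp}GP_{V^\perp}$ is known. The remainder is distributed as $P_{U^\perp}\tilde GP_{V^\perp}$ for an independent copy $\tilde G$.

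**(F2)** For $a\le b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$ [5].

We also write
$$\psi(t)=\xi(t)+\xi(-t)-2\xi(0).$$
Up to a constant, a pair of instances $\pm z$ contributes $\psi(z^Tw)$ to $L(w)$. For all three losses, $\psi(0)=0$ and $\psi(t)\ge\max(0,|t|-2)$.

### I.1 A Single Linear System

Let $G$ be as in Section 2.2, before conditioning on $\Omega$. Its smallest singular value is at least $d^{-1/2}$ times the least distance from a column to the span of the other columns. Each distance is distributed as $|N(0,1/(16n))|$, so
$$\Pr[\sigma_{\min}(G)\le\eta]\le4n^2\eta.\tag{I.1}$$
Together with (F2) and a chi-squared tail bound, this gives $\Pr[\Omega]=1-O(n^{-2})$.

The next lemma adapts an idea of [3]: the unobserved part of a Gaussian matrix can still make it nearly singular.

**Lemma 1** *An algorithm making at most $d-2$ products with $G$ finds $x$ with $\|x\|\le2n^4$ and $\|Gx-e_1\|\le n^{-9}$ with probability $O(n^{-2})$.*

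*Proof.* Put $\eta=n^{-9}$. Add the product $Gx$, so that success is determined by the queries and answers, and condition on these. There is a unit vector $z$ orthogonal to $V+G^TU$. By (F1), $Gz$ is a centered Gaussian vector independent of $G(I-zz^T)$.

Choose a unit left null vector $a$ of $G(I-zz^T)$. Then $\sigma_{\min}(G)\le|a^TGz|$, and $a^TGz$ is centered Gaussian with variance at most $1/(16n)$. Hence
$$\Pr[\text{success and }\sigma_{\min}(G)\le\eta]\ge\eta\Pr[\text{success}].$$
On the event on the left, the last left singular vector $a_*$ of $G$ satisfies $|a_*^Te_1|\le\eta+\eta\|x\|\le3n^4\eta$. Unconditionally, $a_*$ is uniform on the sphere up to sign and independent of $\sigma_{\min}(G)$. Also $\Pr[|a_*^Te_1|\le t]\le t\sqrt n$. By (I.1), the left side is at most $12n^{6.5}\eta^2$. Thus $\Pr[\text{success}]\le12n^{-2.5}$. ∎

### I.2 Proof of Theorem 1

**Step 1: rescaling.** Write $w_{C_j}=\nu_j(u_j,v_j)$. Then $(u_j,v_j)$ minimizes
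$$\phi_j(u,v)=\frac{f(\nu_j(u,v);C_j)-f(0;C_j)}{\nu_j^2}=\tfrac12\|u\|^2+\tfrac12\|v\|^2+R_j(u)+\sum_{i=1}^d\psi_j\big((Fu+Gv)_i\big).$$
Here $\psi_j(t)=C_j\psi(\nu_jt)/\nu_j^2$, and the convex function $R_j$ comes from the first two groups. We have $\nabla\phi_j(0)=(-\mathbf1,0)$, so strong convexity gives $\|(u_j,v_j)\|\le\sqrt K$.

Put $t_j=Fu_j+Gv_j$ and $b_j=\psi_j'(t_j)/\tau$, applied componentwise. Since $\psi_j'$ is strictly increasing, $b_j$ determines $t_j$. The optimality conditions give
$$v_j=-\tau G^Tb_j,\qquad u_j+\nabla R_j(u_j)=-\tau F^Tb_j,\qquad Fu_j=\tau GG^Tb_j+t_j.\tag{I.2}$$
For $j\le k_0$ we have $F\bar u_j=0$, so $(u_j,v_j)=(\bar u_j,0)$ and $b_j=t_j=0$.

Let $\lambda_j=1/(\mu C_j)$. Then $\lambda_j\le n^{-38}$ for $j>k_0$. As $\beta\to0$,
$$\psi_j(t)\to\frac{t^2}{2\lambda_j},\qquad R_j(u)\to\frac12\sum_{i=1}^K\frac{C_j}{P_i}(e_i^Tu)^2-\mathbf1^Tu,\tag{I.3}$$
with two derivatives, uniformly on compact sets.

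All $\phi_j$ are 1-strongly convex. By the implicit function theorem, the minimizers, the $b_j$, and their first derivatives in $F$ therefore converge to those of the limit problem, uniformly for bounded $F$ and $G$. Below we take $\beta$ small enough for finitely many estimates to carry over from the limit. The first is
$$\psi_j''(t)\ge\frac1{2\lambda_j}\quad\text{for }|t|\le n.\tag{I.4}$$

**Step 2: the inverse of $\bar U$.** In the limit, $\bar u_j=D_j\mathbf1$, where $D_j=\operatorname{diag}(P_i/(P_i+C_j))_{i\le K}$. With $\omega_i=C_i+512C_1$, the limit of $\bar U$ has entries $P_i/(\omega_i+\omega_j)$. The Cauchy matrix $(1/(\omega_i+\omega_j))$ has an inverse with entries [12]
$$\frac{4\omega_i\omega_j\kappa_i\kappa_j}{\omega_i+\omega_j},\qquad\kappa_i=\prod_{m\ne i}\frac{\omega_i+\omega_m}{\omega_i-\omega_m}.$$
Since $\omega_i/\omega_{i+1}\le\rho=513/514$, we have
$$|\kappa_i|\le\prod_{t\ge1}\Big(\frac{1+\rho^t}{1-\rho^t}\Big)^2=O(1).$$
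Also $P_i\ge\omega_i$. Thus, for small $\beta$, all entries of $\bar U^{-1}$ are bounded by an absolute constant.

By (5), $F$ is linear in $g$. On $\Omega$ it satisfies $\|F\|\le n^{-8}\|g\|_F\le n^{-7}$. In particular $\|[F\ \ G]\|\le1$, and all instances have norm at most one.

**Step 3: the $b_j$ are nearly Gaussian.** Fix $G$ satisfying (6), and regard $b=[b_1\cdots b_K]$ as a function of $g$ on the ball $\|g\|_F\le n$. Only the columns $j>k_0$ vary. In the limit problem, $u_j=\bar u_j-\tau D_jF^Tb_j$ and $t_j=\tau\lambda_jb_j$. Hence (5) and (I.2) give
$$b_j=(I+E_j)^{-1}g_j,\qquad E_j=(GG^T)^{-1}(\lambda_jI+FD_jF^T).$$
We have $\|E_j\|\le2n^{-6}$, and the derivative of $E_j$ in $g$ has norm at most $2n^{-7}$. The derivative of $b-g$ therefore has norm at most $12\sqrt Kn^{-6}\le n^{-5}$.

For small $\beta$, the map $g\mapsto b-g$ is consequently $n^{-4}$-Lipschitz in Frobenius norm. It vanishes at $g=0$, so $\|b\|_F\le2n$.

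Fix $k>k_0$, and let $\Phi(g)$ be $b$ with its $k$th column replaced by $g_k$. Then $\Phi$ is injective on the ball, its Jacobian is at least $(1-n^{-4})^{n^2}$, and $\|\Phi(g)\|_F^2\le\|g\|_F^2+3n^{-2}$. A change of variables gives, for unconditioned Gaussian $g$ and every measurable set $\mathcal B$,
$$\Pr[\|g\|_F\le n,\ \Phi(g)\in\mathcal B]\le2\Pr[g\in\mathcal B].\tag{I.5}$$

**Step 4: reconstructing the algorithm's input.** We claim that on $\Omega$, the vectors
$$b_j,\ \ G^Tb_j,\ \ GG^Tb_j\quad(j\ne k),\qquad y=GG^Tg_k\tag{I.6}$$
determine $F$ and all the supplied solutions.

For a candidate $F'$, define a $K\times K$ matrix $U(F')$ as follows. Its $k$th column is $\bar u_k$. For $j\ne k$, its $j$th column solves $u+\nabla R_j(u)=-\tau F'^Tb_j$. Since $R_j$ is convex, this solution is a 1-Lipschitz function of the right side. Thus
$$\|U(F')-U(F'')\|\le2n^{-9}\|F'-F''\|.\tag{I.7}$$
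As $U(0)=\bar U$, the entries of $U(F)^{-1}$ are also bounded by an absolute constant.

Let $Y$ have $k$th column $\tau y$ and other columns $\tau GG^Tb_j+t_j$. Both $Y$ and the function $U(\cdot)$ are determined by (I.6), and $FU(F)=Y$. If also $F'U(F')=Y$ with $\|F'\|\le1$, then
$$F-F'=F'\big(U(F')-U(F)\big)U(F)^{-1}.$$
By (I.7), $\|F-F'\|\le O(Kn^{-9})\|F-F'\|$, so $F'=F$.

Thus (I.6) determines $F$. For $j\ne k$, the columns of $U(F)$ give $u_j$, and (I.2) gives $v_j$. All margins at $C_j$ are then known, and so is $\alpha_{C_j}$. This proves the claim. Once $F$ is known, each product with the data matrix needs only one product with $G$.

**Step 5: an accurate model solves a linear system.** Suppose the output $\nu_k(\hat u,\hat v)$ is accurate in either sense of the theorem. By strong convexity for (3), or directly for (4), $(\hat u,\hat v)$ is within $\epsilon_1/\sqrt K$ of $(u_k,v_k)$. Also $\|u_k-\bar u_k\|\le\tau\|F^Tb_k\|\le2n^{-16}$. Hence $\|\hat u-\bar u_k\|\le2\epsilon_1/\sqrt K$.

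Let $\zeta=U(F)^{-1}\hat u$. The rows of $U(F)^{-1}$ have norm $O(\sqrt K)$, and $U(F)^{-1}\bar u_k=e_k$. For a small absolute $\epsilon_1$, we obtain $\zeta_k\ge1/2$ and $\|\zeta\|\le n$.

Next put $\hat t=F\hat u+G\hat v$. We show that $\|\hat t\|\le n^{-30}$. By (I.4), $\|t_j\|\le2n^{-48}\|b_j\|$ for every $j$.

- Under (4), $\|\hat t\|\le\|t_k\|+n^{-31}\sqrt K\le n^{-30}$.
- Under (3), the $v$-part of $\nabla\phi_k$ gives $\|\hat v+G^T\psi_k'(\hat t)\|\le1$. Therefore $\|\psi_k'(\hat t)\|\le n^4(\sqrt K+2)\le n^5$, and (I.4) gives $\|\hat t\|\le2n^{-33}$.

Define
$$\hat x=-\frac1{\zeta_k}\Big(\frac{\hat v}{\tau}+\sum_{j\ne k}\zeta_jG^Tb_j\Big).$$
Since $F\hat u=Y\zeta$,
$$\|y-G\hat x\|=\frac{\big\|\hat t-\sum_{j\ne k}\zeta_jt_j\big\|}{\tau\zeta_k}\le n^{-19}.\tag{I.8}$$

**Step 6: reduction to Lemma 1.** Steps 4 and 5 define a solver with inputs $(b_j)_{j\ne k}$ and $y$. It computes (I.6), reconstructs the input of the given algorithm, runs that algorithm, and returns $\hat x$. It returns zero if any operation is undefined.

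Let $\pi$ be the success probability in Theorem 1. Suppose we give the solver independent standard Gaussian $b_j$ for $k_0<j\ne k$, and $y=GG^Tg_k$ for an independent standard Gaussian $g_k$. By (I.5), with probability at least $\pi\Pr[\Omega]/2$ we have both $\sigma_{\min}(G)\ge n^{-4}$ and $\|y-G\hat x\|\le n^{-19}$.

Now give it $y=GG^Tg_k+n^{-10}e_1$ instead. This amounts to shifting $g_k$ by $n^{-10}(GG^T)^{-1}e_1$, whose norm is at most $n^{-2}$ when $\sigma_{\min}(G)\ge n^{-4}$. The probability above therefore decreases by at most $n^{-2}$. On success, $x=n^{10}(\hat x-G^Tg_k)$ satisfies $\|Gx-e_1\|\le n^{-9}$, and hence $\|x\|\le2n^4$.

We can draw all these Gaussian vectors ourselves. The number of products with $G$ is then at most $(n-3K)+2(K-k_0)\le d-2$. Lemma 1 gives $\pi=O(n^{-2})$. ∎

To verify the remark in Section 2.2, note that the $j$th coordinate of $\bar u_j$ has a limit of at least $1/2$. Thus $\|u_j\|\ge0.4$, and
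$$\frac{\|\nabla f(w_{C_j};2C_j)\|}{\|\nabla f(0;2C_j)\|}=\frac{\|w_{C_j}\|}{2\nu_j\sqrt K}\ge\frac1{5\sqrt K}.$$

### I.3 Two Lemmas for Theorem 3

From here on, a *Gaussian matrix* has independent $N(0,1/n)$ entries. In both lemmas, $d\le n$ is a positive multiple of 8, $q\le d/2$, and $r\ge1$. We write $\operatorname{vol}$ for the volume of the parallelepiped spanned by a list of vectors, and put
$$\Gamma(\theta,r,q,d)=\Big(\theta^r\big(6\sqrt{n/d}\big)^q\Big)^{d/4}.$$

The first lemma says that nearly annihilated directions are expensive.

**Lemma 2** *Suppose an algorithm makes at most $q$ products with a $d\times n$ Gaussian matrix $B$, and its right query vectors span $V$. The probability that $\|B\|\le3$ and $V$ contains independent $v_1,\dots,v_r$ with*
$$\operatorname{vol}(Bv_1,\dots,Bv_r)\le\theta^r\operatorname{vol}(v_1,\dots,v_r)$$
*is at most $\Gamma(\theta,r,q,d)$.*

*Proof.* We may assume that the right query vectors are orthonormal. Let $\rho_t$ be the distance from the $t$th right answer to the span of the earlier right answers. Project this answer onto the orthogonal complement of the earlier right answers and the earlier left query vectors. By (F1), the projection is conditionally a centered Gaussian with variance $1/n$ in each of at least $d/2$ dimensions. The negative moments of the chi distribution give
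$$\mathbb E[\rho_t^{-d/4}\mid\text{past}]\le\Big(\frac n2\Big)^{d/8}\frac{(d/8-1)!}{(d/4-1)!}\le\big(2\sqrt{n/d}\big)^{d/4}.$$
Hence $\mathbb E[(\prod_t\rho_t)^{-d/4}]\le(2\sqrt{n/d})^{qd/4}$.

The product $\prod_t\rho_t$ is the factor by which $B$ scales volumes on $V$. On the stated event it is at most $\theta^r3^q$. Markov's inequality completes the proof. ∎

The second lemma says that one layer hides what lies below it.

**Lemma 3** *Let $A,B,G,G'$ be independent $d\times n$ Gaussian matrices, and let $0<\theta\le n^{-3}$. For every algorithm $\mathcal A$ making at most $q$ products with*
$$G^TB+A^TG'+Y,$$
*there is an algorithm $\mathcal A'$ making at most $2r$ products with $Y$ such that, for every fixed $Y$ with $\|Y\|\le\theta^4$ and every measurable set $\mathcal S$ of outputs,*
$$\Pr[\mathcal A\in\mathcal S,\ \|A\|,\|B\|\le3]\le3\Pr[\mathcal A'\in\mathcal S]+2\Gamma(\theta,r,q,d)+e^{-1/(8\theta^2)}.$$

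*Proof.* The algorithm $\mathcal A'$ draws $A$ and $B$, aborts if either norm exceeds 3, and otherwise simulates $\mathcal A$.

*Products with $Y$.* Let $V$ and $U$ be the spans of the right and left query vectors of $\mathcal A$, including the current one. We maintain subspaces $V'\subseteq V$ and $U'\subseteq U$, initially zero.

Before answering, as long as some $v\in V$ has $\|Bv\|<\theta\operatorname{dist}(v,V')$, add $v$ to $V'$ and compute $Yv$. Likewise, as long as some $u\in U$ has $\|Au\|<\theta\operatorname{dist}(u,U')$, add $u$ to $U'$ and compute $Y^Tu$. Abort if either dimension reaches $r$. At most $2r$ products with $Y$ are made.

These subspaces can also be tracked in a real run of $\mathcal A$. If $\dim V'$ reaches $r$, the added vectors satisfy the volume inequality of Lemma 2. Given $A,G,G'$ and $Y$, a real run is an algorithm making at most $q$ products with $B$, with the same right query vectors. The symmetric statement holds for $U'$ and $A$. Thus the probability that a real run has $\|A\|,\|B\|\le3$ and meets the dimension condition for aborting is at most $2\Gamma(\theta,r,q,d)$.

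*The unknown part of $Y$.* Fix $A$ and $B$ of norm at most 3. Let $P$ and $P'$ project onto $U'^\perp$ and $V'^\perp$. The simulator knows $Y-PYP'$.

After the updates, $\|P'v\|\le\|Bv\|/\theta$ on $V$, and $\|Pu\|\le\|Au\|/\theta$ on $U$. There are therefore matrices $J,J'$ of norm at most $1/\theta$ such that $P-JA$ vanishes on $U$ and $P'-J'B$ vanishes on $V$.

Each coordinate of an answer is the Frobenius inner product of the queried matrix with a matrix in
$$\mathcal W=\operatorname{span}\{av^T,\ ua^T:\ a\in\mathbb R^n,\ v\in V,\ u\in U\}.$$
Every $W\in\mathcal W$ satisfies $(P-JA)W(P'-J'B)^T=0$. Equivalently,
$$PWP'=JAWP'+(P-JA)WB^TJ'^T.$$
The variable $\langle W,G^TB+A^TG'\rangle$ is centered Gaussian with variance
$$|W|^2:=\big(\|WB^T\|_F^2+\|AW\|_F^2\big)/n.$$
It follows that $\|PWP'\|_F\le5\theta^{-2}\sqrt n\,|W|$. Since $\|Y\|_F\le\sqrt n\,\theta^4$,
$$|\langle W,PYP'\rangle|\le5n\theta^2|W|\qquad(W\in\mathcal W).\tag{I.9}$$

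*Generating the answers.* We generate one coordinate at a time. Let $W_t$ correspond to the next coordinate. Subtract a linear combination of the earlier $W_i$ to obtain $\tilde W_t$, orthogonal to them in the semi-inner product defining $|\cdot|$.

By (F1), the real answer is conditionally Gaussian with variance $|\tilde W_t|^2$. Its mean is the same linear combination of the earlier answers, plus $\langle\tilde W_t,Y\rangle$. The simulator samples from this law with $Y$ replaced by $Y-PYP'$.

By (I.9), the two means differ by $m_t$ standard deviations, where $|m_t|\le5n\theta^2$. They agree when the variance is zero. There are at most $n^2$ coordinates, so $\sum_tm_t^2\le25n^4\theta^4\le\theta^2$.

Stop both processes at an abort. The natural logarithm of the likelihood ratio of the real process to the simulated one is $\sum_t(m_t\eta_t+m_t^2/2)$. In the real process, $m_t$ is determined by the past and $\eta_t$ is conditionally standard normal. Hence $\mathbb E\exp(\lambda\sum_tm_t\eta_t)\le e^{\lambda^2\theta^2/2}$ for all $\lambda$. The log-ratio therefore exceeds 1 with probability at most $e^{-1/(8\theta^2)}$. Outside this event the ratio is less than 3. Adding the probability of an abort proves the lemma. ∎

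### I.4 Proof of Theorem 3

**Construction.** Put $d_0=8Q$ and $q_i=2\cdot4^ir$. Let $h$ be the largest integer with $2q_h\le d_0$. Then $0\le h\le\frac12\log n$ and $q_h>Q$. For $1\le i\le h$, put
$$r_i=q_{i-1}/2=q_i/8,\qquad\theta_i=\min\big(n^{-10},\delta^{2^{-i}}\big).$$
Let $d_i$ be the least multiple of 8 that is at least $\max(2^{-i}d_0,2q_i)$. With independent $d_i\times n$ Gaussian factors, define
$$M_0=\frac{G_0^TB_0}{20},\qquad M_i=\frac{G_i^TB_i+A_i^TG_i'+\theta_i^4M_{i-1}}{20}.$$
Let $\mathcal E_i$ be the event that all factors of index at most $i$ have norm at most 3. On this event $\|M_i\|\le1$.

**Removing the layers.** Consider algorithms making at most $q_i$ products with $M_i$ and returning an $n\times r$ matrix $Z$ with orthonormal columns. Let $\pi_i$ be the supremum over these algorithms of
$$\Pr\big[\mathcal E_i\text{ and }\|B_0Z\|_F\le\delta\sqrt r\big].$$

For $i=0$, condition on $G_0$ and add the $r$ products $B_0Z$. This makes at most $3r\le d_0/2$ products with $B_0$. By the AM-GM inequality, success implies $\operatorname{vol}(B_0Z)\le\delta^r$. Since $6\sqrt{n/d_0}\le68$ and $\delta\le68^{-6}$, Lemma 2 gives
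$$\pi_0\le\Gamma(\delta,r,3r,d_0)\le\delta^{rd_0/8}.$$

For $i\ge1$, condition on the lower layers, and apply Lemma 3 with $Y=\theta_i^4M_{i-1}$ and with $r_i$ in place of $r$. The simulator is the same algorithm for every $Y$, and it makes at most $q_{i-1}$ products with $M_{i-1}$. Hence
$$\pi_i\le3\pi_{i-1}+2\Gamma(\theta_i,r_i,q_i,d_i)+e^{-1/(8\theta_i^2)}.$$
Since $(6\sqrt n)^8\le\theta_i^{-1/2}$, the value of $\Gamma$ is at most $\theta_i^{r_id_i/8}$. The exponential term satisfies the same bound, because $r_id_i\le n^2\le1/\theta_i$. Moreover,
$$\theta_i^{r_id_i/8}\le\delta^{2^{-i}\cdot4^{i-1}r\cdot2^{-i}d_0/8}=\delta^{rQ/4}.$$
Thus $\pi_i\le3\pi_{i-1}+3\delta^{rQ/4}$, and
$$\pi_h\le3^{h+1}\delta^{rQ/4}\le3n\,\delta^{rQ/4}.\tag{I.10}$$

**The three properties.** Stacking the factors gives $M_h=\mathbf G^T\Lambda\mathbf B$. Here $\Lambda$ is positive and diagonal, and $\mathbf G,\mathbf B$ are Gaussian matrices whose number of rows is
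$$d_0+2\sum_{i=1}^hd_i\le d_0+2\big(d_0+\tfrac43d_0+8h\big)\le7d_0\le n/16.$$
By (F2), the following statements hold together with probability at least $1/2$.

- All singular values of $\mathbf G$ and $\mathbf B$ lie in $[1/2,2]$.
- The last $\lceil n/2\rceil$ columns of $\mathbf B$ form a matrix whose smallest singular value is at least $1/3$.

Let $M$ be $M_h$ conditioned on this event, which is contained in $\mathcal E_h$.

We have $\ker M=\ker\mathbf B$. Every diagonal entry of $\Lambda$ is at least
$$20^{-h-1}\prod_i\theta_i^4\ge20^{-h-1}n^{-40h}\delta^4.$$
The nonzero singular values of $M$ are at least a quarter of this number, which gives property 1.

For property 2, the vector $\mathbf B(u,0)$ has norm at most $2\|u\|$. It can be cancelled by a vector of norm at most $6\|u\|$ supported on the last $\lceil n/2\rceil$ coordinates.

Finally, $\|B_0Z\|_F\le2\|\Pi Z\|_F$. By (I.10), the probability in property 3 is at most $6n\delta^{rQ/4}\le\delta^{rn/5000}$. ∎

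### I.5 Proof of the Lower Bound in Theorem 2

**The data set.** Put $p=\lfloor K/10\rfloor$, $\tau=10^{-4}$ and $\delta=2\cdot10^8\epsilon$. Choose $\epsilon_2$ so that $\delta\le\min(10^{-12},\sqrt\epsilon)$. Draw $M$ from Theorem 3, with $r$ to be chosen below.

Write $C^{(j)}=C_{K-p+j}$ for $1\le j\le p$. Then $C^{(j)}\ge2^{0.9K}/(12n)\ge1$. Let $D=\operatorname{diag}(\tau I_p,I_{n-p})$. The instances are the rows of $\pm MD$, the vectors $e_i/\sqrt{C^{(i)}}$ for $i\le p$, and enough zero vectors to make $l=3n$. A product with the data matrix needs one product with $M$.

**Solutions without $M$.** Let $t(c)$ minimize $t^2/2+c\,\xi(t)$. For L1 and L2 loss, $t(c)$ equals $\min(c,1)$ and $2c/(1+2c)$, respectively. For LR it solves $t(1+e^t)=c$. In all cases,
$$0\le t(c)\le2c,\qquad t(1)\ge\tfrac13,\qquad t(2^k)\le1+k\quad(k\ge0).$$
For the $p$ coordinate instances alone, the solution at $C^{(j)}$ is $\sqrt{C^{(j)}}\,a_j$, where
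$$(a_j)_i=2^{-(j-i)/2}\,t(2^{j-i}).$$
The displayed bounds give $\sum_{k\in\mathbb Z}2^{-k/2}t(2^k)\le17$. All row and column sums of $[a_1\cdots a_p]$ are thus at most 17. Consequently
$$\|[a_1\cdots a_p]\|\le17,\qquad\|a_j\|\ge1/3.\tag{I.11}$$

**Solutions with $M$.** Fix $C=C^{(j)}$ and put $\bar u=\sqrt C\,a_j$. Up to a constant,
$$f(w;C)=f_0(u)+\tfrac12\|v\|^2+C\sum_i\psi((MDw)_i),\qquad w=(u,v),$$
where $f_0$ is 1-strongly convex with minimizer $\bar u$. By property 2, there is $v$ with $MD(\bar u,v)=0$ and $\|v\|\le6\tau\|\bar u\|$. Comparing $w_C$ with $(\bar u,v)$ gives
$$\tfrac12\|w_C-(\bar u,0)\|^2+C\sum_i\psi((MDw_C)_i)\le\tfrac12(102\tau)^2C.$$
Hence $\|w_C-(\bar u,0)\|\le0.0102\sqrt C$ and $\|w_C\|\le18\sqrt C$. Since $\psi(t)\ge|t|-2$, we also have $\|MDw_C\|\le3n$.

Let $\hat w$ satisfy (4), and put $\hat z_j=D\hat w/\sqrt C$. The first $p$ coordinates of $\hat z_j/\tau$ are within $0.0102+18\epsilon\le1/12$ of $a_j$. By property 1,
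$$\|\Pi\hat z_j\|\le18\epsilon+\frac{3n}{\sigma\sqrt C}\le20\epsilon.\tag{I.12}$$
For the last inequality, we use $\delta\ge\epsilon$ and $\epsilon^{-5}\le2^{K/4}$. These show that the fraction is at most $\epsilon\,2^{-K/5+O(\log^2n)}$, which is below $2\epsilon$ when $c_1$ is large.

**A block of models gives a subspace near the kernel.** Let $m=6400r$, and suppose $m\le p$. Let $\hat Z$ consist of the vectors $\hat z_j$ obtained from accurate models at $m$ distinct values. Let $A$ consist of the corresponding $a_j$.

By (I.11), the Frobenius distance from $A$ to any matrix of rank less than $r$ is at least
$$\sqrt{m/9-289r}\ge\sqrt m/4.$$
The first $p$ rows of $\hat Z/\tau$ are within $\sqrt m/12$ of $A$, so their distance from such matrices is at least $\sqrt m/6$. There are at most $m$ singular values, and therefore $\sigma_r(\hat Z)\ge\tau/6$.

Let $Z$ consist of the leading $r$ left singular vectors of $\hat Z$. Then $Z=\hat ZR$ for a matrix $R$ with $\|R\|\le6/\tau$. By (I.12),
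$$\|\Pi Z\|_F\le20\epsilon\sqrt m\cdot\frac6\tau\le\tfrac12\delta\sqrt r.\tag{I.13}$$

**Counting products.** Consider a successful $S$-bit procedure making at most $T$ products.

First take $r=1$. If $T\le Q$, running the whole procedure gives (I.13) with probability at least $1/2$. This contradicts Theorem 3, so $T>Q$.

Next take $r=\lceil10^4(1+s)\rceil$. If $m>p$, then $1+s=\Omega(K)$, and $T>Q$ is already the required bound. Otherwise $r\le Q$, and the last $p$ stages contain $\lfloor p/m\rfloor$ disjoint blocks of $m$ consecutive stages.

Suppose $T\le Q\lfloor p/m\rfloor$. In every run, some block uses at most $Q$ products. Guess a block and its incoming $S$ bits uniformly at random. Run only that block, stop if it asks for more than $Q$ products, and compute $Z$ from its outputs. This algorithm achieves (I.13) with probability at least $2^{-S}/(2K)$.

On the other hand, Theorem 3 and $\delta\le\sqrt\epsilon$ bound this probability by
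$$\delta^{rn/5000}\le\epsilon^{(1+s)n}=2^{-S}\epsilon^n<\frac{2^{-S}}{2K},$$
a contradiction. Thus $T>Q\lfloor p/m\rfloor=\Omega(nK/(1+s))$. Together with $T>Q$ and Section 3.1, this proves Theorem 2. ∎
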